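# RMDP: A Robust Detection Procedure for False Discovery Rate Control in High-Dimensional Mediation Analysis under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Powerful methods for detecting mediators learn the composite null distribution from the whole collection of tests, and their false discovery rate (FDR) guarantees restrict the dependence among these tests. We determine how much can still be learned when the dependence is arbitrary. For every dominated model and every composite null, one variational formula bounds the best attainable power from above and below, with universal constants. It leads to a robust mediation detection procedure (RMDP) that controls the FDR in finite samples under any dependence. For Gaussian statistics, RMDP attains the optimal sparse detection boundary for every null set, without knowing the distribution of effects. Arbitrary dependence costs at most a logarithmic factor for a simple null, but for the mediation null the cost is polynomial. When mediators are sparse and their two effects are equally strong, the sample sizes needed by the local FDR oracle, the best robust procedure and the maxP test are in the ratio 3 : 4 : 6.

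## 1 Introduction

Mediation analysis asks whether an exposure acts on an outcome through an intermediate variable [2]. A candidate is a mediator only if both the exposure-mediator and the mediator-outcome effects are nonzero, so the null hypothesis is composite. The maxP test [16] is valid under the whole null, but it is very conservative when both effects vanish, which is the usual case in genomic studies.

With $J$ candidates, errors are commonly measured by the FDR [3],

$$\mathrm{FDP}=\frac{|\widehat\Delta\cap\Delta_0|}{|\widehat\Delta|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\tag{1}$$

where $\Delta_0$ indexes the nulls and $\widehat\Delta$ the selected candidates. A large $J$ makes it possible to learn how common each kind of null is. JS-mixture [7] and DACT [15] estimate these proportions. Ding and Zhu [9] identified the local FDR as the optimal ranking, and their procedure AMDP estimates false discoveries by a signed count over mirror images of the rejection region. Roy and Zhang [17] fit a parametric local FDR, and Liu and Lin [14] proved minimax properties of a related signed count. The FDR guarantees of these methods are asymptotic. Finite-sample error guarantees are available under independence across candidates or between studies [6, 8, 19].

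Such conditions are hard to verify. Methylation sites are correlated, batch effects act on many of them at once, and different SNP-methylation-expression triplets share variables. Ding and Zhu leave dependent mediators as an open problem. Recent work treats factor models [18] and dependence between the studies of a feature [23], while Zhang [22] shows that mirror thresholds can fail badly under dependence.

Without any assumption on dependence, one can apply the Benjamini-Yekutieli (BY) procedure [4] or e-BH [20] to individually valid tests. This gives up adaptation to the composite null. Every FDR procedure can be represented through e-values [12, 21], but these representations do not say what power is attainable. To our knowledge, it was unknown whether the gain from adaptation survives arbitrary dependence.

We show that a precisely determined part of it does. Our contributions are as follows.

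- We characterize the optimal power under arbitrary dependence in every dominated model. The estimate of false discoveries must be conservative in a quantile, rather than in the mean. No procedure does substantially better than a sum of such estimates.
- We construct RMDP, which controls the FDR for every $J$ and every dependence. For Gaussian statistics, we prove matching upper and lower bounds on the signal strength that is needed.
- We find the sharp phase boundary for sparse mediation. A robust procedure can use all the evidence of the weaker effect and exactly half the evidence of the stronger one. If non-null p-values are known only to have decreasing densities, it can use only the weaker effect.
- We obtain the critical sample size in exponential families, where a two-step Kullback-Leibler divergence replaces the usual one.

Section 2 develops the general theory and the procedure. Section 3 computes the price of dependence, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

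## 2 RMDP: an optimal multiple testing procedure under arbitrary dependence

Consider the models

$$\mathbb E(M_j\mid X)=\alpha_{0j}+\alpha_jX,\qquad \mathbb E(Y\mid M_j,X)=\beta_{0j}+\beta_jM_j+\beta_{1j}X,\tag{2}$$

with hypotheses $H_{0j}:\alpha_j\beta_j=0$. Under the normal approximation used in [9], the two z-statistics of candidate $j$ form a vector $Z_j\sim N(\theta_j,I_2)$. The coordinates of $\theta_j$ are proportional to $\sqrt n\,\alpha_j$ and $\sqrt n\,\beta_j$, where $n$ is the sample size. The null set is the union of the two axes.

More generally, let $Z_j\sim P_{\theta_j}$ with $\theta_j\in\Theta$, and let $\Delta_0=\{j:\theta_j\in\Theta_0\}$. We assume the following throughout.

**Assumption 1.** *The sample space and $\Theta$ are standard Borel, and $\Theta_0$ is a nonempty Borel set. The laws $P_\theta$ have jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure $\lambda$.*

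**Definition 1.** *A possibly randomized procedure is **robust at level** $\alpha$ if $\mathrm{FDR}\le\alpha$ for all $\theta_1,\dots,\theta_J$ and every joint law of $(Z_1,\dots,Z_J)$ with marginals $P_{\theta_1},\dots,P_{\theta_J}$.*

### 2.1 Optimal power under arbitrary dependence

We measure power in the random mixture model, which contains the four-group model of [9]. The pairs $(\theta_j,Z_j)$ are i.i.d. with $\theta_j\sim G$. Let $\pi_1=G(\Theta\setminus\Theta_0)>0$, and let $s=J\pi_1$ be the expected number of signals. Write $F$ for the law of $Z_j$ and $F_1$ for its law given $\theta_j\notin\Theta_0$, with densities $f$ and $f_1$. Define

$$\mathrm{Power}=s^{-1}\,\mathbb E|\widehat\Delta\setminus\Delta_0|.$$

Let $\mathrm{Power}^\star(\alpha)$ be its supremum over all procedures that are robust at level $\alpha$, including those designed with knowledge of $G$.

Rejection regions may be randomized. A region is then a function $S$ with values in $[0,1]$, and $P(S)=\int S\,dP$. The event "$Z_j\in S$" means $U_j\le S(Z_j)$ for an independent uniform variable $U_j$.

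Apart from an added constant, AMDP estimates the number of nulls in $S$ by a sum $\sum_ju(Z_j)$. Its function $u$ is a signed indicator of mirror regions, whose mean is $P_\vartheta(S)$ under each null $\vartheta$. Under arbitrary dependence, such a sum can be far below its mean with high probability. We therefore impose a different requirement.

**Definition 2.** *A measurable function $u\ge0$ is an **$\varepsilon$-mirror** of $S$ if*

$$P_\vartheta\{u(Z)<P_\vartheta(S)\}\le\varepsilon\qquad\text{for every }\vartheta\in\Theta_0.\tag{3}$$

For $\varepsilon\in(0,1)$, define

$$\Pi(\varepsilon)=\sup\Big\{F_1(S)-\frac1{\varepsilon\pi_1}\int u\,dF:\ S\text{ is a region and }u\text{ is an }\varepsilon\text{-mirror of }S\Big\}.\tag{4}$$

If $\int u\,dF$ were replaced by the true null mass of $S$, the maximizer would be a sublevel set of the local FDR, as in Theorem 1 of [9].

**Theorem 1.** *For every model, every $G$ and $J$, and all $\alpha,\varepsilon\in(0,1)$,*

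$$\Pi(\alpha/4)\ \le\ \mathrm{Power}^\star(\alpha)\ \le\ \Pi(\varepsilon)+\frac{16\alpha}{\varepsilon^2}+\frac4{\varepsilon\sqrt s}.$$

*In particular, along any sequence of problems with $s\to\infty$, robust procedures with level tending to 0 and power tending to 1 exist if and only if $\Pi(\varepsilon)\to1$ for every fixed $\varepsilon$.*

**Remark 1.** The definition of $\mathrm{Power}^\star$ involves all procedures, parameter vectors and couplings of $J$ tests. Formula (4) involves a single observation. No smoothness, convexity or finite dimension is required.

### 2.2 The estimator of the number of false discoveries

Mirrors can be built from confidence sets by the maximization device of Berger and Boos [5]. If $\mathcal C(Z)$ covers each null parameter with probability at least $1-\varepsilon$, then

$$u(z)=\sup\{P_\vartheta(S):\vartheta\in\Theta_0\cap\mathcal C(z)\},\qquad\sup\emptyset=0,\tag{5}$$

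satisfies (3) whenever it is measurable. Coverage is not required simultaneously over the $J$ candidates, and this is the source of the gain in power.

**Assumption 2.** *$\Theta=\mathbb R^K$ and $P_\theta=N(\theta,I_K)$.*

Under Assumption 2, we use the unit cubes indexed by $y\in\mathbb Z^K$:

$$S_y=y+[0,1)^K,\qquad \omega_y=\prod_{k=1}^K\frac1{4(1+y_k^2)},\qquad\varepsilon_y=\frac{\alpha\omega_y}4.\tag{6}$$

Note that $\sum_y\omega_y\le1$. Let $u_y$ be (5) with $S=S_y$ and $\mathcal C(z)=\{\vartheta:\|z-\vartheta\|<\rho_y\}$, where $\rho_y^2$ is the $1-\varepsilon_y$ quantile of $\chi^2_K$. This function is lower semicontinuous, and so it is an $\varepsilon_y$-mirror. For the mediation null, it is computed by projecting the center of the cube onto at most two segments.

### 2.3 Finite-sample FDR control

**Algorithm 1** A robust algorithm for FDR control.

1. Fix countably many disjoint regions $S_l$, numbers $\varepsilon_l>0$ with $\sum_l\varepsilon_l\le\alpha/4$, and an $\varepsilon_l$-mirror $u_l$ of each $S_l$.
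2. Compute $R_l=\#\{j:Z_j\in S_l\}$ and $\widehat V_l=\sum_{j=1}^Ju_l(Z_j)$.
3. Select all candidates in the regions with $\widehat V_l\le\varepsilon_lR_l$.

RMDP is Algorithm 1 with the choices (5) and (6). It has no tuning parameter.

**Theorem 2.** *Algorithm 1 is robust at level $\alpha$ for every $J$. Moreover,*

$$\mathrm{Power}\ge\sum_l\Big(F_1(S_l)-\frac1{\varepsilon_l\pi_1}\int u_l\,dF\Big)_+.\tag{7}$$

To describe the power of RMDP, let $G_1$ be the law of $\theta$ given $\theta\notin\Theta_0$. Define nonnegative quantities $D$, $d$ and $t$ by

$$e^{-D(x)^2/2}=\int e^{-\|x-\theta\|^2/2}\,G(d\theta),\qquad d(\theta)^2=\inf_{\vartheta\in\Theta_0}\big\{\|\theta-\vartheta\|^2+D(\vartheta)^2\big\},\qquad e^{-t^2/2}=\pi_1.\tag{8}$$

Informally, dependence can hide about $Je^{-D(\vartheta)^2/2}$ nulls with mean $\vartheta$ among the other observations. A fraction of about $e^{-\|\theta-\vartheta\|^2/2}$ of them can appear near $\theta$. They can imitate $s$ signals at $\theta$ when $d(\theta)<t$. The next theorem shows that this is the only obstruction.

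**Theorem 3.** *Suppose Assumption 2 holds, and let $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. There are constants $C=C(K)$ and $C'=C'(K,\delta)$ such that, for all $\Theta_0$, $G$ and $J$:*

*(i) RMDP satisfies*

$$\mathrm{Power}\ge G_1\Big\{\theta:d(\theta)\ge t+C\sqrt{\log\tfrac{2+\|\theta\|}{\alpha\delta}}\Big\}-\delta;$$

*(ii) every procedure that is robust at level $\alpha$ satisfies*

$$\mathrm{Power}\le G_1\{\theta:d(\theta)\ge t-C'\}+\alpha+\delta+s^{-1/2}.$$

In sparse problems, $t$ and $\|\theta\|$ are of order $\sqrt{\log J}$, while the two cutoffs differ by $O(\sqrt{\log\log J})$. The term $\alpha$ cannot be removed, since selecting everything with probability $\alpha$ is robust.

**Remark 2.** The proofs of (7) and part (i) use only marginal laws. Both power guarantees therefore hold under arbitrary dependence. They also hold for fixed $\theta_1,\dots,\theta_J$, with $G$ their empirical distribution.

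**Remark 3.** In the laws used to prove part (ii), the $Z_j$ are independent given one hidden coin. With probability at least $1-\delta$, the coin selects a state in which every density is at most $(1-\delta)^{-1}$ times its Gaussian density. Only this state enters the proof. Hence part (ii) also applies to procedures that assume independence but must tolerate this small misspecification.

## 3 The price of dependence

### 3.1 Sparse mediation

Let $\Theta_0$ be the two axes, and let $\mu_k=\sqrt{2r_k\log J}$ with $r_1,r_2>0$. Let $G$ put masses $\pi_{00},\pi_{10},\pi_{01},\pi_{11}$ on $(0,0),(\mu_1,0),(0,\mu_2),(\mu_1,\mu_2)$. Assume that $\pi_{00}$ is bounded away from zero and that

$$\pi_{11}=J^{-\gamma+o(1)},\qquad\pi_{10}=J^{-\gamma_{10}+o(1)},\qquad\pi_{01}=J^{-\gamma_{01}+o(1)},$$

where $0<\gamma<1$ and $\gamma_{10},\gamma_{01}\ge0$. Define

$$B(\kappa)=\min\big\{(r_1\wedge r_2)+\kappa\,(r_1\vee r_2),\ \ \gamma_{10}+r_2,\ \ \gamma_{01}+r_1\big\}.$$

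We compare robustness in the Gaussian model with two benchmarks. The *oracle* of [9] knows $G$. It maximizes $F_1(S)$ over regions of two-sided p-values, subject to $\mathbb P(\theta\in\Theta_0\mid Z\in S)\le\alpha$. In the *nonparametric model*, the two p-values of a candidate are independent with arbitrary nonincreasing densities, and the candidate is null if one of them is uniform. Power is always evaluated at the $G$ above.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and let $J\to\infty$.*

*(i) The power of the oracle tends to 1 if $B(1)>\gamma$, and to 0 if $B(1)<\gamma$.*

*(ii) The power of RMDP tends to 1 if $B(1/2)>\gamma$. If $B(1/2)<\gamma$, every procedure that is robust at level $\alpha$ in the Gaussian model has power at most $\alpha+o(1)$.*

*(iii) The power of BY applied to the maxP statistics tends to 1 if $B(0)>\gamma$. If $B(0)<\gamma$, every procedure that is robust at level $\alpha$ in the nonparametric model has power at most $\alpha+o(1)$.*

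Part (ii) holds for every $\alpha<1$. Thus, when $B(1/2)<\gamma<B(1)$, any method that matches the oracle's power under independence has worst-case FDR tending to **one**.

**Example 1.** Let $r_1=r_2=r$ and $\gamma_{10},\gamma_{01}\ge\gamma$. Since $r$ is proportional to $n$, Theorem 4 gives the following comparison. The p-values are stated up to factors $J^{o(1)}$.

| Method | Critical $r$ | p-value needed for each effect | Relative sample size |
|---|---|---|---|
| Oracle | $\gamma/2$ | $\pi_{11}^{1/2}$ | 3 |
| RMDP | $2\gamma/3$ | $\pi_{11}^{2/3}$ | 4 |
| maxP with BY | $\gamma$ | $\pi_{11}$ | 6 |

For a simple null, the logarithmic BY correction does not move the sparse detection boundary of [1]. Here the loss is a power of $J$, so no logarithmic correction can account for it.

**Example 2.** Consider a pathway with $K$ links, which is null when any link vanishes. Let $G$ have one atom at the origin and one, of mass $J^{-\gamma}$, with all coordinates equal to $\sqrt{2r\log J}$. The relevant $\vartheta$ in (8) sets one coordinate to zero and halves the others. The robust boundary is therefore $(K+1)r/2=\gamma$. It lies between $Kr=\gamma$ for the oracle and $r=\gamma$ for maxP.

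### 3.2 Exponential families

The phenomenon does not depend on the normal approximation. Let $Z_j$ consist of $n$ i.i.d. observations with density proportional to $e^{\langle\theta,T(x)\rangle}$, where $T$ is finite-dimensional. Let $\Theta$ be a compact subset of the interior of the natural parameter space. This covers model (2) with a binary exposure, Gaussian errors and unknown variances, on compact parameter ranges.

Write $\mathrm{KL}$ for the divergence of one observation, and define

$$I(\theta,\theta')=\inf_{\vartheta\in\Theta_0}\{\mathrm{KL}(\theta\|\vartheta)+\mathrm{KL}(\vartheta\|\theta')\}.$$

**Theorem 5.** *Let $G$ be supported on fixed null points $\theta^{(1)},\dots,\theta^{(m)}$ and a fixed point $\theta_*$ with $\inf_{\vartheta\in\Theta_0}\mathrm{KL}(\theta_*\|\vartheta)>0$. Suppose that $n,s\to\infty$ and $n^{-1}\log(G\{\theta^{(i)}\}/\pi_1)\to a_i\in\mathbb R$.*

*(i) If $a_i<I(\theta_*,\theta^{(i)})$ for all $i$, then $\mathrm{Power}^\star(\alpha)\to1$ for every $\alpha\in(0,1)$.*

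*(ii) If $a_i>I(\theta_*,\theta^{(i)})$ for some $i$, then $\limsup\mathrm{Power}^\star(\alpha)\le16\alpha$. In particular, vanishing FDR forces vanishing power.*

**Remark 4.** By Stein's lemma, the oracle's boundary has $\mathrm{KL}(\theta_*\|\theta^{(i)})$ in place of $I$. For Gaussian shifts,

$$I(\theta,\theta')=\tfrac12\mathrm{KL}(\theta\|\theta')+\mathrm{dist}\big((\theta+\theta')/2,\Theta_0\big)^2.$$

In that case arbitrary dependence at most doubles the critical sample size, whatever the null set.

## 4 Discussion

A large collection of tests remains informative about a composite null when nothing is known about its dependence. The usable information is an upper bound on how many nulls can lie near each parameter value. Theorem 1 shows that sums of quantile mirrors capture essentially all of it. For mediation, this gives a polynomial gain over the maxP test and an unavoidable polynomial loss relative to the oracle.

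**Limitation** The weights and radii of RMDP are conservative. Its advantage over BY is asymptotic, and we make no numerical claim at present study sizes. The union of the two selections, each made at level $\alpha/2$, is also robust at level $\alpha$. Theorem 1 compares different levels and becomes exact only as the level tends to zero. The impossibility results concern validity under all couplings, and they need not extend to narrower classes, such as jointly Gaussian statistics, independent studies or independent subjects.

# Appendix

## A Proofs

### A.1 Proof of Theorem 2

Fix the parameters and the joint law. Let $V_l$ count the nulls in $S_l$, and put $\nu_l=\mathbb EV_l=\sum_{j\in\Delta_0}P_{\theta_j}(S_l)$. Regions with $\nu_l=0$ almost surely contain no nulls and can be ignored. Since $u_l\ge0$,

$$\widehat V_l\ge\nu_l-\sum_{j\in\Delta_0}P_{\theta_j}(S_l)\,\mathbb I\{u_l(Z_j)<P_{\theta_j}(S_l)\}.$$

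By (3), the last sum has mean at most $\varepsilon_l\nu_l$. Markov's inequality, used as in majority voting [11], gives $\mathbb P(\widehat V_l<\nu_l/2)\le2\varepsilon_l$.

If $S_l$ is selected and $\widehat V_l\ge\nu_l/2$, then $|\widehat\Delta|\ge R_l\ge\nu_l/(2\varepsilon_l)$. Therefore

$$\mathrm{FDP}\le\sum_l\Big(\mathbb I\{\widehat V_l<\nu_l/2\}+\frac{2\varepsilon_lV_l}{\nu_l}\Big),$$

and $\mathrm{FDR}\le4\sum_l\varepsilon_l\le\alpha$.

For the power, let $T_l$ count the signals in $S_l$. If $S_l$ is not selected, then $T_l\le R_l<\widehat V_l/\varepsilon_l$. So the region always contributes at least $(T_l-\widehat V_l/\varepsilon_l)_+$ true discoveries. Since $\mathbb ET_l=sF_1(S_l)$ and $\mathbb E\widehat V_l=J\int u_l\,dF$, Jensen's inequality gives (7). $\square$

### A.2 A relabeling lemma

For $c\in(0,1)$, a *$c$-relabeling* is a joint law of $(\vartheta,Z)$, with $\vartheta\in\Theta$, under which $Z\sim F$ and the conditional law $Q_\vartheta$ of $Z$ satisfies $cQ_\vartheta\le P_\vartheta$ almost surely. Write

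$$\pi'=\mathbb P(\vartheta\notin\Theta_0),\qquad q(z)=\mathbb P(\vartheta\in\Theta_0\mid Z=z).$$

For a procedure in the mixture model, let $\psi(z)=J^{-1}\sum_j\mathbb P(j\in\widehat\Delta\mid Z_j=z)$. Then $\mathrm{Power}=\int\psi\,dF_1$.

**Lemma 1.** *For every $c$-relabeling and every procedure that is robust at level $\alpha$:*

*(i) $\mathrm{Power}\le\pi'/\pi_1+\alpha/c+s^{-1/2}$;*

*(ii) if $\pi'\le\pi_1$, then $\int\psi q\,dF_1\le2\alpha/c+s^{-1/2}$.*

*Proof.* We use a hidden binary state, a device also used against mirror thresholds in [22]. For fixed $\vartheta_1,\dots,\vartheta_J$, the probability law

$$c\bigotimes_{j}Q_{\vartheta_j}+(1-c)\bigotimes_j\frac{P_{\vartheta_j}-cQ_{\vartheta_j}}{1-c}$$

has marginals $P_{\vartheta_j}$. Let $\mathrm{FDP}'$ be the FDP computed with the labels $\vartheta_j$. By robustness, its mean under the first product is at most $\alpha/c$. Averaging over the labels gives

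$$\mathbb E[\mathrm{FDP}']\le\alpha/c\tag{A.1}$$

when the pairs $(\vartheta_j,Z_j)$ are i.i.d. from the relabeling.

The $Z_j$ are then i.i.d. from $F$. We can therefore form i.i.d. triples $(\theta_j,\vartheta_j,Z_j)$ in which $(\theta_j,Z_j)$ follows the mixture model and $\theta_j,\vartheta_j$ are independent given $Z_j$. Let $N$ and $N'$ count the non-null $\theta_j$ and the non-null $\vartheta_j$.

(i) Let $T$ count the selected $j$ with $\theta_j\notin\Theta_0$. Then $T(1-\mathrm{FDP}')\le|\widehat\Delta|(1-\mathrm{FDP}')\le N'$. Since $T\le N$,

$$T\le N'+N\,\mathrm{FDP}'\le N'+s\,\mathrm{FDP}'+(N-s)_+.$$

Take expectations, using (A.1) and $\mathbb E(N-s)_+\le\sqrt s$.

(ii) Let $W$ count the selected $j$ with $\theta_j\notin\Theta_0$ and $\vartheta_j\in\Theta_0$. Conditional independence gives $\mathbb EW=s\int\psi q\,dF_1$. Let $N''$ count the $j$ with at least one non-null label. If $W>0$, then $\mathrm{FDP}'\ge W/(W+N')\ge W/N''$. Hence

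$$W\le2s\,\mathrm{FDP}'+(N''-2s)_+.$$

The variable $N''$ is binomial with mean at most $2s$, so $\mathbb E(N''-2s)_+\le\frac12\sqrt{2s}\le\sqrt s$. Now apply (A.1). $\square$

### A.3 Proof of Theorem 1

The first inequality is Theorem 2 with a single region. For the second, fix a robust procedure. We obtain a region and a mirror by duality, and we turn each dual variable into a relabeling.

**Step 1: the dual problem.** Let $\mathcal K$ be the set of $(S,u)\in L^\infty(\lambda)^2$ with $0\le S\le1$ and $0\le u\le2$. It is convex and weak-* compact.

Index by $i$ all pairs $(\vartheta_i,A_i)$ with $\vartheta_i\in\Theta_0$ and $P_{\vartheta_i}(A_i)\ge\varepsilon$. Write $P_i$ and $p_i$ for the corresponding law and density. For finitely supported weights $h_i\ge0$, define

$$L(S,u,h)=\varepsilon\pi_1F_1(S)-\int u\,dF+\sum_ih_i\int_{A_i}\{u-P_i(S)\}\,dP_i.$$

This function is affine and weak-* continuous in $(S,u)$, and affine in $h$. The minimax theorem [10] allows us to exchange the maximum and the infimum for a function that is concave and upper semicontinuous on a compact convex set, and convex on a second convex set. Thus $\max_{\mathcal K}\inf_hL=\inf_h\max_{\mathcal K}L$.

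We will prove that, for every $h$,

$$\max_{\mathcal K}L\ge\varepsilon\pi_1\Big(\mathrm{Power}-\frac{16\alpha}{\varepsilon^2}-\frac4{\varepsilon\sqrt s}\Big).\tag{A.2}$$

Given (A.2), a single pair $(S,u)$ satisfies this bound for all $h$. Each integral in the sum defining $L$ must then be nonnegative, since otherwise $\inf_hL=-\infty$. If (3) failed at some $\vartheta$, the set $A=\{u<P_\vartheta(S)\}$ would give a negative integral. So $u$ is an $\varepsilon$-mirror of $S$, and taking $h=0$ yields the second inequality.

**Step 2: a response to $h$.** Put

$$g=\sum_ih_i\mathbb I_{A_i}p_i,\qquad b=\min(1,f/g),\qquad e_i=\int_{A_i}(1-b)\,dP_i,$$

with $b=1$ where $g=0$. Then $\sum_ih_ie_i=\int(g-f)_+\,d\lambda$. Let

$$I_0=\{i:h_i>0,\ e_i<P_i(A_i)/2\},\qquad g_0=\sum_{i\in I_0}h_ip_i.$$

Choose $u=2\,\mathbb I\{g>f\}$ and $S=\mathbb I\{\varepsilon\pi_1f_1>g_0\}$. Then

$$L=\varepsilon\pi_1F_1(S)+\sum_ih_i\{2e_i-P_i(A_i)P_i(S)\}\ge\int(\varepsilon\pi_1f_1-g_0)_+\,d\lambda,$$

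because the terms outside $I_0$ are nonnegative and each term in $I_0$ is at least $-h_iP_i(S)$.

Let $w=\pi_1f_1/f$ and $x=\min\{1,g_0/(\varepsilon wf)\}$, which are defined $F_1$-almost everywhere. Since $0\le\psi\le1$,

$$\frac L{\varepsilon\pi_1}\ge\int(1-x)\,dF_1\ge\mathrm{Power}-\int\psi x\,dF_1.\tag{A.3}$$

**Step 3: the relabeling.** Let $b_0=\min(1,f/g_0)$, with $b_0=1$ where $g_0=0$. For $i\in I_0$, let $k_i=\max(\mathbb I_{A_i}b,\,b_0)$. Then $k_i\le1$ and $\int k_i\,dP_i\ge P_i(A_i)-e_i>\varepsilon/2$. Moreover,

$$\frac{\min(g_0,f)}4\le\frac14\sum_{i\in I_0}h_ik_ip_i\le\frac{gb+g_0b_0}4\le\frac f2.$$

Write the middle sum, including the factor $1/4$, as $af$ with $0\le a\le1/2$.

Define a law of $(\vartheta,Z)$ as a sum of components. The first is $\{1-a(z)\}p_\vartheta(z)\,G(d\vartheta)\lambda(dz)$. For each $i\in I_0$, add a component with label $\vartheta_i$ and density $h_ik_ip_i/4$.

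The marginal density of $Z$ is $(1-a)f+af=f$. The conditional density of $Z$ is at most $2p_\vartheta$ in the first component, and at most $2p_i/\varepsilon$ in component $i$. The bound $2p_\vartheta/\varepsilon$ is preserved when components with the same label are mixed. So this law is an $(\varepsilon/2)$-relabeling, and $\pi'\le\pi_1$.

For this relabeling,

$$q=1-w(1-a)\ge a+\frac{1-w}2.$$

On the other hand,

$$x\le(1-w)+wx\le(1-w)+\frac{\min(1,g_0/f)}\varepsilon\le(1-w)+\frac{4a}\varepsilon\le\frac{4q}\varepsilon.$$

Lemma 1(ii) gives $\int\psi x\,dF_1\le(4/\varepsilon)(4\alpha/\varepsilon+s^{-1/2})$. Together with (A.3), this proves (A.2).

In the last assertion of the theorem, necessity follows from the upper bound with $\varepsilon$ fixed. Sufficiency follows from the lower bound by letting $\alpha\to0$ slowly enough. $\square$

### A.4 Proof of Theorem 3

Let $\phi$ be the density of $\xi\sim N(0,I_K)$, so that $f=\phi(0)e^{-D^2/2}$ with $\phi(0)\le1$. The next lemma is a form of a standard bound for Gaussian mixtures; see [13].

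**Lemma 2.** *The function $D$ is 1-Lipschitz.*

*Proof.* Let $\mathbb E_x$ denote the posterior expectation given $Z=x$. We have $\mathbb E_xe^{\|x-\theta\|^2/2}=e^{D(x)^2/2}$, so Jensen's inequality gives $\mathbb E_x\|x-\theta\|\le D(x)$. By Jensen's inequality again,

$$\frac{f(x+v)}{f(x)}=\mathbb E_xe^{-\langle v,x-\theta\rangle-\|v\|^2/2}\ge e^{-\|v\|D(x)-\|v\|^2/2}.$$

This says that $D(x+v)^2\le(D(x)+\|v\|)^2$. $\square$

*Proof of part (i).* The constants $C_1,C_2,C_3$ depend only on $K$. Let $\ell(\theta)=[\log\{(2+\|\theta\|)/(\alpha\delta)\}]^{1/2}>1$, and let $\mathcal E=\{\theta:d(\theta)\ge t+C\ell(\theta)\}$.

Choose $r$ with $\mathbb P(\|\xi\|>r)=\delta/2$. Let $\mathcal Y$ index the cubes that contain a point within distance $r$ of some point of $\mathcal E$. Then $\sum_{y\in\mathcal Y}F_1(S_y)\ge G_1(\mathcal E)-\delta/2$. By (7), it suffices to prove

$$\int u_y\,dF\le\frac\delta2\,\omega_y\varepsilon_y\pi_1\qquad\text{for }y\in\mathcal Y.\tag{A.4}$$

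Fix such a $y$ and a corresponding $\theta\in\mathcal E$. Write $\ell=\ell(\theta)$ and $b=\max(r+\sqrt K,\rho_y)$. All of $S_y$ lies within $r+\sqrt K$ of $\theta$. The bound $\mathbb P(\|\xi\|\ge\sqrt K+v)\le e^{-v^2/2}$ and (6) give

$$b\le C_1\ell,\qquad\frac\delta2\,\omega_y\varepsilon_y\ge e^{-C_2\ell^2}.$$

If $\vartheta\in\Theta_0$ and $\|z-\vartheta\|<\rho_y$, then Lemma 2 yields

$$P_\vartheta(S_y)f(z)\le\exp\Big[-\tfrac12\big\{(\|\theta-\vartheta\|-b)_+^2+(D(\vartheta)-b)_+^2\big\}\Big].$$

The square root of the expression in braces is at least $d(\theta)-2b$. It is also at least $\|z-\theta\|-2b$. Put $t'=t+C\ell\le d(\theta)$ and take $C\ge4C_1$. Then

$$u_y(z)f(z)\le\exp\big[-\tfrac12\{\max(t',\|z-\theta\|)-2b\}^2\big].$$

Integrate in polar coordinates, and use $t'-2b\ge t+C\ell/2$ and $(1+t')^K\le e^{Kt'}$:

$$\int u_y\,dF\le C_3(1+t')^Ke^{-(t'-2b)^2/2}\le C_3\pi_1\exp\Big(Kt+KC\ell-\frac{Ct\ell}2-\frac{C^2\ell^2}8\Big).$$

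Since $\ell>1$, this is at most $\pi_1e^{-C_2\ell^2}$ when $C=C(K)$ is large enough. This proves (A.4). $\square$

*Proof of part (ii).* Put $\eta=\delta/8$, and choose $\rho$ with $\mathbb P(\|\xi\|\le\rho)=1-\eta$. Define

$$\eta'=\eta e^{-\rho-1/2},\qquad\rho'=\sqrt K\Big(\log\frac{2K}{\eta'}+\frac12\Big),\qquad c_0=\sqrt{2\log(1/\eta)},\qquad C'=\rho+\rho'+c_0.$$

Let $\mathcal H=\{\theta\notin\Theta_0:d(\theta)<t-C'\}$. The claim is trivial if $\mathcal H$ is empty, so we may assume $t>C'$. For $\theta\in\mathcal H$, choose $\vartheta(\theta)\in\Theta_0$ with

$$\|\theta-\vartheta(\theta)\|^2+D(\vartheta(\theta))^2<(t-C')^2.\tag{A.5}$$

Taking the first such point in a countable dense subset of $\Theta_0$ makes this choice measurable. Set $h(\theta)=\eta\exp[-\{D(\vartheta(\theta))+\rho\}^2/2]$.

Define a finite measure $H=H_1+H_2+H_3$ on $\mathbb R^K$ as follows.

- $H_1$ is $(1-2\eta)G$ restricted to $\mathcal H^c$.
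- $H_2$ is the image of $h(\theta)\mathbb I_{\mathcal H}(\theta)G_1(d\theta)$ under $\theta\mapsto\vartheta(\theta)$. These are the hidden nulls.
- $H_3$ is $\eta'$ times the average of the translates of $G|_{\mathcal H}$ by the $2K$ signed coordinate vectors $v$. It accounts for the extreme observations of the signals.

Let

$$\underline f(z)=\int\phi(z-\vartheta)\,\mathbb I\{\|z-\vartheta\|\le\rho\}\,H(d\vartheta),\qquad\overline f(z)=\frac1{1-2\eta}\int\phi(z-\vartheta)\,H(d\vartheta).$$

We claim that $\underline f\le f\le\overline f$.

For the first inequality, $H_1$ contributes at most $(1-2\eta)f$. If $\|z-\vartheta(\theta)\|\le\rho$, then Lemma 2 gives $h(\theta)\phi(0)\le\eta f(z)$, so $H_2$ contributes at most $\eta f$. Finally,

$$\phi(z-\theta-v)=\phi(z-\theta)\,e^{\langle z-\theta,v\rangle-1/2}.\tag{A.6}$$

The last factor is at most $e^{\rho+1/2}$ when $\|z-\theta-v\|\le\rho$. So $H_3$ also contributes at most $\eta f$.

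For the second inequality, recall that $G|_{\mathcal H}=\pi_1G_1|_{\mathcal H}$. It suffices to show that, for all $\theta\in\mathcal H$ and all $z$,

$$\frac{h(\theta)}{\pi_1}\phi(z-\vartheta(\theta))+\frac{\eta'}{2K}\sum_v\phi(z-\theta-v)\ge\phi(z-\theta).$$

If $\|z-\theta\|\ge\rho'$, some $v$ has $\langle z-\theta,v\rangle\ge\rho'/\sqrt K$, and the second term suffices by (A.6). Otherwise, (A.5) and the triangle inequality in $\mathbb R^2$ give

$$h(\theta)\phi(z-\vartheta(\theta))\ge\eta\,\phi(0)e^{-(t-c_0)^2/2}\ge\eta\,\phi(0)e^{-(t^2-c_0^2)/2}=\pi_1\phi(0),$$

so the first term suffices. The claim follows.

Choose a measurable $\tau(z)\in[0,1]$ with $f=(1-\tau)\underline f+\tau\overline f$, and put

$$k(\vartheta,z)=\{1-\tau(z)\}\,\mathbb I\{\|z-\vartheta\|\le\rho\}+\frac{\tau(z)}{1-2\eta}.$$

The measure $k(\vartheta,z)\phi(z-\vartheta)H(d\vartheta)\,dz$ is a probability law under which $Z$ has density $f$. We have $\mathbb I\{\|z-\vartheta\|\le\rho\}\le k\le(1-2\eta)^{-1}$, so it is a $c$-relabeling with $c=(1-\eta)(1-2\eta)$. Since $H_2$ is carried by $\Theta_0$,

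$$\frac{\pi'}{\pi_1}\le G_1(\mathcal H^c)+\frac\eta{1-2\eta}.$$

Lemma 1(i) completes the proof, because $\eta/(1-2\eta)+\alpha/c\le\alpha+8\eta$. $\square$

### A.5 Proof of Theorem 4

Write $\theta_*=(\mu_1,\mu_2)$.

**Part (i).** Over the three null atoms $\theta'$, the largest value of $G\{\theta'\}e^{-\|\theta_*-\theta'\|^2/2}$ is $J^{-B(1)+o(1)}$. Let $S$ be the union of the balls of radius $(\log J)^{1/4}$ about the four points $(\pm\mu_1,\pm\mu_2)$. This region depends only on the two-sided p-values, has $F_1(S)\to1$, and has null mass at most $J^{-B(1)+o(1)}$. It is eventually feasible if $B(1)>\gamma$.

Conversely, suppose $F_1(S)\ge c$ for a fixed $c\in(0,1)$. The Neyman-Pearson lemma gives $P_{\theta'}(S)\ge\Phi\{\Phi^{-1}(c)-\|\theta_*-\theta'\|\}$. The null mass of $S$ is then at least $J^{-B(1)+o(1)}$, so $S$ is eventually infeasible if $B(1)<\gamma$.

**Part (ii).** Uniformly in $x$,

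$$D(x)^2=\min_{\theta'}\big\{\|x-\theta'\|^2-2\log G\{\theta'\}\big\}+O(1),$$

where $\theta'$ ranges over the four atoms. Substitute this in (8), minimize over each axis, and divide by $2\log J$. The limits are:

| Atom $\theta'$ | $\vartheta$ on the first axis | $\vartheta$ on the second axis |
|---|---|---|
| $(0,0)$ | $r_1/2+r_2$ | $r_1+r_2/2$ |
| $(\mu_1,0)$ | $\gamma_{10}+r_2$ | $\gamma_{10}+2r_1+r_2/2$ |
| $(0,\mu_2)$ | $\gamma_{01}+r_1/2+2r_2$ | $\gamma_{01}+r_1$ |
| $(\mu_1,\mu_2)$ | $\gamma+2r_2$ | $\gamma+2r_1$ |

Hence $d(\theta_*)^2/(2\log J)\to\min\{B(1/2),\,\gamma+2(r_1\wedge r_2)\}$, while $t^2/(2\log J)\to\gamma$. If $B(1/2)\ne\gamma$, then $d(\theta_*)-t$ has order $\sqrt{\log J}$ and the sign of $B(1/2)-\gamma$. Apply Theorem 3 and let $\delta\to0$.

**Part (iii).** By symmetry assume $r_2\le r_1$, so that $B(0)=r_2$. The maxP statistic of a signal is $J^{-r_2+o_p(1)}$. If $r_2>\gamma$, then $(1-o_p(1))s$ signals fall below $\alpha s/\{2J(1+\log J)\}$. BY selects all of them once there are at least $s/2$, so its power tends to 1.

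Now let $r_2<\gamma$ and fix $\eta>0$. The non-null p-value densities are

$$g_k(p)=e^{-\mu_k^2/2}\cosh\{\mu_k\Phi^{-1}(1-p/2)\},$$

which are decreasing. For a signal, $g_2(p_2)=J^{r_2+o_p(1)}$. So the upper interval $A=\{p:\pi_{11}g_2(p)\le\eta\pi_{00}\}$ contains $p_2$ with probability tending to 1. Relabel as follows.

- Candidates of types 10 and 01 keep their labels.
- Signals with $p_2\notin A$ are labeled by their conditional law, which is a product of nonincreasing densities.
- Candidates of type 00 and signals with $p_2\in A$ receive the null label with density $\{1+\eta g_1(p_1)\}/(1+\eta)$.

The last group has mass at least $\pi_{00}$, and its unnormalized density satisfies

$$\pi_{00}+\pi_{11}g_1(p_1)g_2(p_2)\mathbb I_A(p_2)\le\pi_{00}\{1+\eta g_1(p_1)\}.$$

We have thus built a $(1+\eta)^{-1}$-relabeling with $\pi'/\pi_{11}\to0$. Lemma 1(i) bounds the power by $(1+\eta)\alpha+o(1)$. Let $\eta\to0$. $\square$

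### A.6 Proof of Theorem 5

By Theorem 1, it suffices to show that, for each fixed $\varepsilon\in(0,1)$, $\Pi(\varepsilon)\to1$ in case (i) and $\Pi(\varepsilon)\to0$ in case (ii). The constant 16 follows on letting $\varepsilon\uparrow1$.

**Part (i).** Let $\bar T$ be the sample mean of $T$, let $\mu(\theta)=\mathbb E_\theta T$, and let $d_\Theta$ be the diameter of $\Theta$. The identity

$$\log\frac{dP_\theta}{dP_{\theta'}}=n\,\mathrm{KL}(\theta\|\theta')+n\langle\theta-\theta',\bar T-\mu(\theta)\rangle$$

gives, for $r>0$,

$$P_{\theta'}\{\|\bar T-\mu(\theta)\|\le r\}\le\exp\{-n\,\mathrm{KL}(\theta\|\theta')+nrd_\Theta\}.\tag{A.7}$$

Take $S=\{\|\bar T-\mu(\theta_*)\|\le r\}$, and define $u$ by (5) with $\mathcal C=\{\vartheta:\|\bar T-\mu(\vartheta)\|<r\}$. The covariance of $T$ is bounded on $\Theta$. By Chebyshev's inequality, $F_1(S)\to1$ and $u$ is an $\varepsilon$-mirror for large $n$.

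The function $u$ vanishes unless $\bar T$ lies in a fixed bounded set. Cover that set by $N_r$ cubes of diameter $r$. If $\mu(\vartheta)$ is within $r$ of a point of a cube $Q$, then all of $Q$ lies within $2r$ of $\mu(\vartheta)$. For such a null $\vartheta$, two applications of (A.7) give

$$P_{\theta'}(\bar T\in Q)\,P_\vartheta(S)\le\exp\{-nI(\theta_*,\theta')+3nrd_\Theta\}.$$

Taking the supremum over $\vartheta$ and summing over the cubes,

$$\mathbb E_{\theta'}u\le N_r\exp\{-nI(\theta_*,\theta')+3nrd_\Theta\}.$$

Apply this to every atom of $G$, noting that $I(\theta_*,\theta_*)>0$. For small fixed $r$, we obtain $\int u\,dF=o(\pi_1)$. Hence $\Pi(\varepsilon)\to1$.

**Part (ii).** We use the strong converse in Stein's lemma: for fixed $\theta,\theta'$, if $\liminf P_\theta(A_n)>0$, then $P_{\theta'}(A_n)\ge e^{-n\mathrm{KL}(\theta\|\theta')-o(n)}$. It follows from the law of large numbers for the log-likelihood ratio.

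Choose $\vartheta\in\Theta_0$ with $\mathrm{KL}(\theta_*\|\vartheta)+\mathrm{KL}(\vartheta\|\theta^{(i)})<a_i$. Suppose that, along a subsequence, some pairs $(S,u)$ have objective at least $c>0$ in (4). Then $P_{\theta_*}(S)\ge c$, and the event $A=\{u\ge P_\vartheta(S)\}$ has $P_\vartheta(A)\ge1-\varepsilon$. Two applications of the strong converse give

$$\frac1{\pi_1}\int u\,dF\ge\frac{G\{\theta^{(i)}\}}{\pi_1}\,P_\vartheta(S)\,P_{\theta^{(i)}}(A)\ge e^{n\{a_i-\mathrm{KL}(\theta_*\|\vartheta)-\mathrm{KL}(\vartheta\|\theta^{(i)})-o(1)\}}\to\infty.$$

This contradicts the positivity of the objective. The pair $S=0$, $u=0$ shows that $\Pi(\varepsilon)\ge0$, so $\Pi(\varepsilon)\to0$. $\square$
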